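# Randomized Discrete Approximations and Sharp Sample Complexity of Bounded One-Sided Lipschitzian Differential Inclusions Measurable in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many time samples of the right-hand side are needed to recover the set of relaxed trajectories of a differential inclusion in $\mathbb R^n$ with uniform accuracy $\varepsilon$. The velocity sets are compact, uniformly bounded, possibly nonconvex, and only Borel measurable in time. In the state variable they are upper semicontinuous and satisfy the *one-sided Lipschitz* condition, either in its standard form or in the modified form of Donchev, Farkhi, and Mordukhovich with a concave modulus $f$. The standard form corresponds to a constant $f$. For $n\ge2$ and small $\varepsilon$ the answer is $nf(\varepsilon)/\varepsilon^3$, up to constant factors. The upper bound is attained by the Euler scheme with one random sampling time per step, and the lower bound holds for *all adaptive randomized methods*. The optimal order is thus $1/2$ for Lipschitzian inclusions, $1/(3-\alpha)$ for $f(r)=r^\alpha$, and $1/3$ under the standard one-sided Lipschitz condition. When $f(0)=0$, we also obtain error estimates for Bolza problems with bounded Lipschitzian integrands and almost sure strong $W^{1,p}$-approximation of all trajectories.

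**Keywords.** Differential inclusions; Discrete approximations; One-sided Lipschitz condition; Randomized Euler scheme; Sample complexity; Optimal control

**Mathematics Subject Classifications.** 34A60, 49M25, 65C05, 65Y20

## 1 Introduction

Consider the *differential inclusion*

$$\dot x(t)\in F\big(t,x(t)\big)\ \text{ for a.e. }\ t\in T:=[0,1],\qquad x(0)=x_0\in\mathbb R^n,\tag{1.1}$$

with compact and uniformly bounded velocity sets. Suppose that for any $x,y\in\mathbb R^n$ and $u\in F(t,x)$ there is $v\in F(t,y)$ with

$$\langle x-y,u-v\rangle\le L|x-y|^2\quad\text{and}\quad|u-v|\le f(|x-y|).\tag{1.2}$$

If $f$ is a large constant, the second inequality is void, and (1.2) is the *one-sided Lipschitz* (OSL) condition, which allows discontinuous dynamics. If $f$ is continuous with $f(0)=0$, it is the *modified one-sided Lipschitz* (MOSL) condition of Donchev, Farkhi, and Mordukhovich [8].

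We ask how accurately (1.1) can be discretized when $F$ is merely *measurable in time*. The classical error estimates for the Euler scheme [7, 9, 16] involve moduli of continuity of $F$ in $t$, usually averaged ones, which need not tend to zero for measurable data. Almost everywhere continuity in $t$ is also assumed for the implicit scheme in [18]. Measurable MOSL inclusions are covered by [8, Theorem 4.3]. There, however, the partitions are adapted to the trajectory being approximated, and no rate is obtained. No deterministic sampling rule works for the whole class, since $F$ can be changed at the sampled instants without changing the trajectories.

For differential *equations* this difficulty is resolved by sampling at random times [12, 15, 19]. The resulting order is $1/2$. It persists for the backward Euler method under one-sided Lipschitz assumptions [10]; see also [4] for the explicit method with one-sided Lipschitzian Hölder data. These arguments follow one solution at a time. An inclusion has infinitely many trajectories, and a discrete trajectory, in particular an optimal one, is selected *after* the samples are known. It can therefore exploit the sampling errors.

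We find the exact cost of this effect. Let $N(\varepsilon)$ be the least number of instants $t$ at which an adaptive randomized method must inspect $F(t,\cdot)$ to recover the set of relaxed trajectories within $\varepsilon$, with probability at least $3/4$. Under the assumptions of Section 2, which include the concavity of $f$, we prove for $n\ge2$ and small $\varepsilon$ that

$$c\,\frac{nf(\varepsilon)}{\varepsilon^3}\le N(\varepsilon)\le C\,\frac{nf(\varepsilon)}{\varepsilon^3}.\tag{1.3}$$

The upper bound is attained by the randomized Euler scheme. Three special cases are as follows.

| State dependence | $f(r)$ | Optimal error with $k$ samples |
|---|---|---|
| Lipschitzian | $r$ | $(n/k)^{1/2}$ |
| MOSL with Hölder modulus | $r^\alpha$ | $(n/k)^{1/(3-\alpha)}$ |
| OSL, possibly discontinuous | constant | $(n/k)^{1/3}$ |

Thus the modulus $f$, which serves in [8] to ensure convergence, determines the complexity of the problem. To the best of our knowledge, both bounds are new, and no rate was available even for Lipschitzian inclusions measurable in time.

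The upper bound refines the extremal aiming method [14], which is standard for OSL inclusions [7]. The main new device is to aim along a smoothed *play operator* [13] applied to the tracking error *backward in time*. The energy estimate then controls the variation of the aiming direction. A Lipschitzian envelope of the Hamiltonian reduces the problem to an empirical process indexed by functions of bounded variation. The final balance of terms resembles the one behind the cube-root rate in total variation regression [17]. The lower bound combines a new family of inclusions with a testing argument of the Assouad–Fano type [20].

Section 2 contains the assumptions and auxiliary facts. Section 3 establishes a deterministic stability theorem, from which Section 4 derives the convergence rate. Section 5 proves the matching lower bound and shows that, in the plane, finding one nearly optimal trajectory is already as expensive as finding all trajectories. Section 6 treats the Bolza problem and strong approximation.

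Throughout, $\mathbb B$ is the closed unit ball, $\Pi_K$ is the projection onto a closed convex set $K$, and $d_{\mathcal C}$ is the Hausdorff distance generated by the supremum norm $\|\cdot\|$ on $T$. Unless stated otherwise, $c,C>0$ are generic constants depending only on the numbers $M$ and $L$ below.

## 2 Basic Assumptions and Preliminaries

Fix $M\ge2$, $L\ge0$, and a continuous, concave, nondecreasing function $f\colon\mathbb R_+\to\mathbb R_+$ with $1\le f(1)\le2M$. The numerical restrictions are normalizations: one can enlarge $M$, $L$, and $f$, and then truncate $f$ at $2M$. Concavity implies that

$$f(r)/r\ \text{ is nonincreasing},\qquad f(2r)\le2f(r),\qquad f(r)\ge r\ \text{ for }\ r\le1.\tag{2.1}$$

Our *standing assumptions* are the following.

**(A1)** $F\colon T\times\mathbb R^n\rightrightarrows\mathbb R^n$ has nonempty compact values contained in $M\mathbb B$, is Borel measurable in $(t,x)$, and is upper semicontinuous (USC) in $x$ for each $t$.

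**(A2)** For all $t\in T$, $x,y\in\mathbb R^n$, and $u\in F(t,x)$ there is $v\in F(t,y)$ satisfying (1.2).

For use in Section 6, we write **(A2$_\sigma$)** for the weaker condition in which $L|x-y|^2$ is replaced by $L|x-y|^2+\sigma$, where $\sigma\ge0$. The *Hamiltonian* of $F$ is

$$H_F(t,x,p):=\max\{\langle p,v\rangle\mid v\in F(t,x)\}.$$

Let $\mathcal S(F)$ be the set of *relaxed trajectories*, i.e., absolutely continuous solutions to $\dot x\in\operatorname{co}F(t,x)$ with $x(0)=x_0$. It is nonempty by the existence theorem for bounded USC convex-valued inclusions [6]. If $F$ is convex-valued, it is the solution set to (1.1). If $f(0)=0$, it is the uniform closure of that set by [8, Theorem 4.1].

Given $k\in\mathbb N$, put $h:=1/k$, $t_j:=jh$, and $T_j:=[t_j,t_{j+1})$. For sampling times $\tau_j\in T_j$, let $\mathcal E_k$ be the set of *Euler polygons*

$$z(t)=z_j+(t-t_j)v_j\ \text{ on }\ [t_j,t_{j+1}],\qquad z_j=z(t_j),\quad z_0=x_0,\quad v_j\in F(\tau_j,z_j).\tag{2.2}$$

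The velocity sets in (2.2) are not convexified. Define the *sampled mapping* by $F_k(t,x):=F(\tau_j,x)$ for $t\in T_j$, with $t=1$ assigned to the last interval.

The first lemma is a version of known estimates [7, 11, 16].

**Lemma 2.1. (Euler Polygons and the Sampled Inclusion)** *Under* (A1) *and* (A2$_\sigma$), *for any sampling times we have*

$$d_{\mathcal C}\big(\mathcal E_k,\mathcal S(F_k)\big)\le C\sqrt{h+\sigma}.$$

**Proof.** Given $z\in\mathcal E_k$, solve successively on the intervals $T_j$ the inclusions

$$\dot x\in\big\{v\in\operatorname{co}F(\tau_j,x)\ \big|\ \langle x-z_j,v-v_j\rangle\le L|x-z_j|^2+\sigma\big\}.$$

Their right-hand sides are bounded and USC, with nonempty convex compact values.

Conversely, given $x\in\mathcal S(F_k)$, choose successively $v_j\in F(\tau_j,z_j)$ maximizing $\langle x(t_j)-z_j,\cdot\rangle$. For $t\in T_j$ and $p=x(t)-z_j$, we then have $H_F(\tau_j,z_j,p)\le\langle p,v_j\rangle+2M^2h$, while (A2$_\sigma$) gives $\langle p,\dot x(t)\rangle\le H_F(\tau_j,z_j,p)+L|p|^2+\sigma$.

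In both cases,

$$\langle x(t)-z_j,\dot x(t)-v_j\rangle\le L|x(t)-z_j|^2+\sigma+2M^2h\quad\text{a.e. on }T_j.$$

Since $|z(t)-z_j|\le Mh$, it follows that $\frac d{dt}|x-z|^2\le4L|x-z|^2+C(h+\sigma)$. Gronwall's lemma completes the proof. □

Besides Hoeffding's inequality, we use three standard facts.

**(P1)** [21, Corollary 2.2.8] Let $(X_a)$ be a separable process on a pseudometric space $(A,\varrho)$ that vanishes at some point of $A$ and satisfies $\mathbb P(|X_a-X_{a'}|>u)\le2\exp\big(-u^2/(2\varrho(a,a')^2)\big)$. Then

$$\mathbb E\sup_a|X_a|\le C\int_0^{\operatorname{diam}A}\sqrt{\log\mathcal N(\eta)}\,d\eta,$$

where $\mathcal N(\eta)$ is the least number of $\eta$-balls covering $A$.

**(P2)** [21, Theorem 2.7.5] For any probability measure on $\mathbb R$, the nondecreasing functions with values in $[0,1]$ can be covered by $\exp(C/\eta)$ balls of radius $\eta$ in $L^2$.

**(P3)** [5, Theorem 6.2] If $Z$ is a function of $k$ independent variables, and changing one of them changes $Z$ by at most $b$, then $\mathbb P(Z>\mathbb EZ+u)\le\exp\big(-2u^2/(kb^2)\big)$.

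**Lemma 2.2. (Entropy of Sequences of Bounded Variation)** *Let $0<\eta\le V$. The sequences $q_0,\dots,q_{k-1}\in\mathbb R^d$ with $|q_0|+\sum_j|q_{j+1}-q_j|\le V$ can be covered by $\exp(CdV/\eta)$ balls of radius $\eta$ in the norm $|q|_h:=(h\sum_j|q_j|^2)^{1/2}$.*

**Proof.** Parametrization by arc length gives $q_j=Q(s_j)$, where $s_j\in[0,V]$ is nondecreasing and $Q\colon[0,V]\to\mathbb R^d$ is $1$-Lipschitzian with $Q(0)=0$. By (P2), the sequence $s$ is within $\eta$ of one of $\exp(CV/\eta)$ sequences $\tilde s$ with values in $[0,V]$.

A ball of radius $2\eta$ in $\mathbb R^d$ is covered by $5^d$ balls of radius $\eta$. Approximating $Q(\eta),Q(2\eta),\dots$ successively, we see that $Q$ is uniformly within $2\eta$ of one of at most $5^{dV/\eta}$ step functions $\tilde Q$. Then $|q-\tilde Q(\tilde s)|_h\le3\eta$, and it remains to rescale $\eta$. □

## 3 Stability of Solution Sets under Integral Perturbations

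The mappings $F$ and $F_k$ may be far apart at most times, so they can only be compared after integration. The Hamiltonian is too irregular in $x$ for this purpose. For $\delta\in(0,1]$ we replace it by its Pasch–Hausdorff envelope

$$\Gamma_F(t,y,p):=\inf_{z\in\mathbb R^n}\big\{H_F(t,z,p)+4f(\delta)|z-y|\big\}.\tag{3.1}$$

This envelope lies below the Hamiltonian at $y$. The next lemma shows that, up to a quadratic term, it lies above the Hamiltonian at $y+p$.

**Lemma 3.1. (Lipschitzian Envelope of the Hamiltonian)** *Under* (A1) *and* (A2$_\sigma$), *the function $\Gamma_F$ is Borel measurable and satisfies*

$$|\Gamma_F(t,y,p)|\le M|p|,\qquad|\Gamma_F(t,y,p)-\Gamma_F(t,y',p')|\le4f(\delta)|y-y'|+M|p-p'|.\tag{3.2}$$

*Moreover, for all $t,x,y$ and $|p|\le2\delta$,*

$$\begin{aligned}\Gamma_F(t,y,p)&\le H_F(t,y,p),\\ H_F(t,x,p)&\le\Gamma_F(t,y,p)+4L|p|^2+\sigma+4f(\delta)|x-y-p|.\end{aligned}\tag{3.3}$$

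**Proof.** Since $H_F$ is USC in $z$, the infimum in (3.1) can be taken over rational points, which gives measurability. Estimates (3.2) and the first inequality in (3.3) follow from the definition.

Take $u\in F(t,x)$ and $z\in\mathbb R^n$, put $e:=x-z$, and choose $v\in F(t,z)$ by (A2$_\sigma$). If $|e|\le2|p|$, then

$$\langle p,u-v\rangle\le L|e|^2+\sigma+|p-e|f(|e|)\le4L|p|^2+\sigma+2f(|p|)|e-p|.$$

If $|e|>2|p|$, then (2.1) gives

$$\langle p,u-v\rangle\le|p|f(|e|)\le|e|f(|p|)\le2f(|p|)|e-p|.$$

Since $2f(|p|)\le4f(\delta)$, in both cases

$$\langle p,u\rangle\le H_F(t,z,p)+4L|p|^2+\sigma+4f(\delta)\big(|z-y|+|x-y-p|\big).$$

Maximize over $u$ and minimize over $z$. □

Put $c_0:=e^{-16L}/(48+128L)$. Let $\mathcal Y$ be the set of $M$-Lipschitzian arcs starting at $x_0$. Let $\mathcal P_\delta$ be the set of functions $p\colon T\to2\delta\mathbb B$ of total variation at most $f(\delta)/c_0$. Define the *discrepancy*

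$$\Delta_\delta(F,G):=\sup_{y\in\mathcal Y,\ p\in\mathcal P_\delta}\Big|\int_0^1(\Gamma_G-\Gamma_F)\big(t,y(t),p(t)\big)\,dt\Big|.$$

**Theorem 3.2. (Stability of Solution Sets)** *Let $F$ and $G$ satisfy* (A1) *and* (A2$_\sigma$), *and let $\delta\in(0,1]$. If $\sigma\le c_0\delta^2$ and $\Delta_\delta(F,G)\le c_0\delta^2$, then*

$$d_{\mathcal C}\big(\mathcal S(F),\mathcal S(G)\big)\le\delta.$$

**Proof.** By symmetry it suffices to approximate a given $x\in\mathcal S(G)$. Put $\rho:=c_0\delta^2/f(\delta)$, so that $\rho\le c_0\delta$.

*Step 1: the aiming direction.* For $y\in\mathcal Y$, let $e:=x-y$ and $\bar e:=\Pi_{\delta\mathbb B}e$. The function $\bar e$ is $2M$-Lipschitzian. Define $p=p_y$ by the *terminal* value problem

$$\dot p=\frac{2M}\rho\big(r-\Pi_{\rho\mathbb B}r\big),\qquad r:=p-\bar e,\qquad p(1)=\bar e(1).\tag{3.4}$$

This equation is globally Lipschitzian, so $y\mapsto p_y$ is well defined and continuous in the supremum norm.

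The vector $\dot p$ is a nonnegative multiple of $r$, of length $2M(|r|-\rho)^+/\rho$. Hence $\frac d{dt}|r|>0$ a.e. on the set where $|r|>2\rho$. Since $r(1)=0$, this set is empty. Consequently,

$$|r|\le2\rho,\qquad|p|\le2\delta,\qquad\langle r,\dot p\rangle\ge\rho|\dot p|.\tag{3.5}$$

*Step 2: a trajectory that follows this direction.* Assign to $y\in\mathcal Y$ the set of all $\hat y\in\mathcal Y$ such that, a.e. on $T$,

$$\dot{\hat y}(t)\in\operatorname{co}F\big(t,y(t)\big),\qquad\langle p_y(t),\dot{\hat y}(t)\rangle\ge\Gamma_F\big(t,y(t),p_y(t)\big).\tag{3.6}$$

This set is convex. It is nonempty by measurable selection, because $\Gamma_F\le H_F$.

The resulting mapping has closed graph. Indeed, uniform convergence in $\mathcal Y$ implies weak convergence of derivatives. By Mazur's theorem, both relations in (3.6) pass to the limit, since $F(t,\cdot)$ is USC, while $\Gamma_F(t,\cdot,\cdot)$ and $y\mapsto p_y$ are continuous. As $\mathcal Y$ is convex and compact, the Kakutani–Fan theorem provides a fixed point. We thus have $y\in\mathcal S(F)$ with $\langle p,\dot y\rangle\ge\Gamma_F(t,y,p)$ a.e., where $p=p_y$.

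*Step 3: the energy estimate.* Define

$$W(t):=\tfrac12|e(t)|^2+\rho\int_0^t|\dot p(s)|\,ds,$$

and let $[0,\theta]$ be the largest initial subinterval of $T$ on which $W\le\delta^2/2$. On this interval $e=\bar e=p-r$, and therefore

$$\langle p,\dot e\rangle=\frac d{dt}\Big(\tfrac12|e|^2-\tfrac12|r|^2\Big)+\langle r,\dot p\rangle.$$

By (3.5) and $e(0)=0$, this yields

$$W(t)\le2\rho^2+\int_0^t\langle p,\dot e\rangle\,ds,\qquad t\le\theta.\tag{3.7}$$

Step 2 and inequality (3.3) for $G$ give

$$\langle p,\dot e\rangle\le H_G(s,x,p)-\Gamma_F(s,y,p)\le(\Gamma_G-\Gamma_F)(s,y,p)+4L|p|^2+\sigma+8f(\delta)\rho.$$

For $t\le\theta$, the function $p\mathbf 1_{[0,t]}$ has variation at most $\delta^2/(2\rho)+2\delta\le f(\delta)/c_0$, so it belongs to $\mathcal P_\delta$. Both envelopes vanish at $p=0$. Hence the integral of $\Gamma_G-\Gamma_F$ over $[0,t]$ is at most $c_0\delta^2$.

Using $|p|^2\le4W+8\rho^2$ and $\rho^2\le c_0\delta^2$ in (3.7), we obtain

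$$W(t)\le(12+32L)c_0\delta^2+16L\int_0^tW(s)\,ds.$$

Gronwall's lemma gives $W\le\delta^2/4$ on $[0,\theta]$. Thus $\theta=1$ and $\|x-y\|\le\delta$. □

## 4 Convergence Rate of Randomized Discrete Approximations

From now on, the times $\tau_0,\dots,\tau_{k-1}$ in (2.2) are independent, and $\tau_j$ is uniformly distributed on $T_j$. No independence between different values of $k$ is required.

**Theorem 4.1. (Approximation of the Whole Solution Set)** *There are $c,C>0$, depending only on $M$ and $L$, with the following property. Let $\delta\in(0,1]$, and let $F$ satisfy* (A1) *and* (A2), *or more generally* (A1) *and* (A2$_\sigma$) *with $\sigma\le c\delta^2$. If*

$$k\ge C\,\frac{nf(\delta)}{\delta^3},\tag{4.1}$$

*then $d_{\mathcal C}(\mathcal E_k,\mathcal S(F))\le\delta$ with probability at least $1-\exp(-ck\delta^2)$.*

**Proof.** We estimate $\Delta_\delta(F,F_k)$. Note that $\Gamma_{F_k}(t,\cdot,\cdot)=\Gamma_F(\tau_j,\cdot,\cdot)$ for $t\in T_j$. For $y\in\mathcal Y$ and $p\in\mathcal P_\delta$, put $y_j:=y(t_j)$, $p_j:=p(t_j)$, and

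$$X_{y,p}:=h\sum_{j=0}^{k-1}\big(\Gamma_F(\tau_j,y_j,p_j)-\mathbb E\,\Gamma_F(\tau_j,y_j,p_j)\big),\qquad Z:=\sup_{y,p}|X_{y,p}|.$$

The process is continuous in the finite-dimensional parameter $(y_j,p_j)_j$, and so is separable. Freezing $y$ and $p$ on each $T_j$ and using (3.2), we get

$$\Delta_\delta(F,F_k)\le Z+Chf(\delta).\tag{4.2}$$

Introduce the pseudometric

$$\varrho\big((y,p),(y',p')\big)^2:=h\sum_j\sup_{t\in T}\big|\Gamma_F(t,y_j,p_j)-\Gamma_F(t,y_j',p_j')\big|^2.$$

By Hoeffding's inequality, $X$ satisfies the tail condition in (P1) for $\sqrt h\,\varrho$. It vanishes at $p=0$. By (3.2), the $\varrho$-diameter is at most $4M\delta$, and $\varrho\le\sqrt2\,|q-q'|_h$, where

$$q_j:=\big(4f(\delta)(y_j-x_0),\,Mp_j\big)\in\mathbb R^{2n}.$$

These sequences satisfy the hypothesis of Lemma 2.2 with $V=Cf(\delta)\ge4M\delta$. Therefore

$$\mathbb EZ\le C\sqrt h\int_0^{4M\delta}\sqrt{\frac{nf(\delta)}\eta}\,d\eta\le C\sqrt{nh\,\delta f(\delta)}.\tag{4.3}$$

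If the constant in (4.1) is large enough, the right-hand side of (4.3) and the last term in (4.2) are each at most $c_0\delta^2/4$.

Changing one $\tau_j$ changes $Z$ by at most $4M\delta h$. By (P3),

$$\mathbb P\big(Z>\mathbb EZ+c_0\delta^2/2\big)\le\exp\Big(-\frac{c_0^2k\delta^2}{32M^2}\Big).$$

Outside this event, Theorem 3.2 gives $d_{\mathcal C}(\mathcal S(F),\mathcal S(F_k))\le\delta$. Since $f(\delta)\ge\delta$, condition (4.1) also makes $h/\delta^2$ small. Lemma 2.1 then gives $d_{\mathcal C}(\mathcal E_k,\mathcal S(F_k))\le\delta$, provided $c$ is small enough. The total error is at most $2\delta$. Applying this with $\delta/2$ in place of $\delta$ completes the proof. □

**Corollary 4.2. (Orders of Convergence)** *Assume* (A1) *and* (A2) *with $f(r)\le Kr^\alpha$ for $0<r\le1$. The following hold with $C$ depending on $M,L,K$.*

(i) *If $0\le\alpha<1$, then almost surely $d_{\mathcal C}(\mathcal E_k,\mathcal S(F))\le C(n/k)^{1/(3-\alpha)}$ for all large $k$.*

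(ii) *If $\alpha=1$ and $u>0$, then $d_{\mathcal C}(\mathcal E_k,\mathcal S(F))\le C\sqrt{(n+u)/k}$ with probability at least $1-e^{-u}$.*

**Proof.** Apply Theorem 4.1 with $\delta$ equal to a large multiple of the stated rate. When $\delta>1$, use the trivial bound $2M$ instead. In (i), $k\delta^2$ grows as a positive power of $k$, so the Borel–Cantelli lemma applies. □

## 5 Lower Bounds for Arbitrary Sampling Methods

A *sampling method with $N$ samples* chooses at most $N$ instants $t$, learns the entire mapping $F(t,\cdot)$ at each of them, and returns an output. The choices and the output may depend measurably on the previous answers and on a random seed. This includes all methods using at most $N$ evaluations of $F(t,x)$.

For fixed $n,M,L,f,x_0$, let $N(\varepsilon)$ be the least $N$ for which some method returns, for each $F$ satisfying (A1) and (A2), a set of arcs within $d_{\mathcal C}$-distance $\varepsilon$ of $\mathcal S(F)$ with probability at least $3/4$.

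We need two lemmas. The first provides dynamics that allow fast motion around a convex set while preventing motion away from it. Let $K\subset\mathbb R^n$ be nonempty, closed, and convex, and let $\lambda,r>0$. Put

$$q(x):=x-\Pi_Kx,\qquad d(x):=|q(x)|,\qquad D(x):=\{v\in\lambda\mathbb B\mid\langle v,q(x)\rangle\le0\}.$$

With $\chi_x:=\min\{1,(2-d(x)/r)^+\}$, define

$$\Phi_K(x):=\chi_x\lambda\mathbb B+(1-\chi_x)D(x).$$

Then $D(x)\subset\Phi_K(x)\subset\lambda\mathbb B$, and $\Phi_K(x)=D(x)$ whenever $d(x)\ge2r$.

**Lemma 5.1. (Motion around a Convex Set)** *For any $x,y$ and $u\in\Phi_K(x)$ there is $v\in\Phi_K(y)$ with*

$$\langle x-y,u-v\rangle\le0,\qquad|u-v|\le3\lambda\min\{1,|x-y|/r\}.$$

**Proof.** Put $e:=x-y$, $a:=q(x)/d(x)$, and $b:=q(y)/d(y)$ whenever these are defined.

*Part 1.* Suppose that $d(x),d(y)>r$ and $u_1\in D(x)$. We find $v_1\in D(y)$ with

$$\langle e,u_1-v_1\rangle\le0,\qquad|u_1-v_1|\le2\lambda|e|/r.\tag{5.1}$$

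If $s:=\langle u_1,b\rangle\le0$, take $v_1=u_1$. Otherwise $a\ne b$. Since $a$ and $b$ are normal to $K$ at the respective projections,

$$\langle e,a-b\rangle\ge\langle q(x)-q(y),a-b\rangle=\tfrac12\big(d(x)+d(y)\big)|a-b|^2\ge r|a-b|^2.$$

With $\nu:=(b-a)/|b-a|$, we thus have $\langle e,\nu\rangle\le-r|a-b|$ and $|a-b|\le|e|/r$. Also,

$$0<s\le\langle u_1,b-a\rangle\le\lambda|e|/r.$$

Consider the projection $v':=u_1-sb$ and the reflection $v'':=u_1-2\langle u_1,\nu\rangle\nu$. Both belong to $D(y)$, the latter because the reflection interchanges $a$ and $b$. They satisfy

$$\langle e,u_1-v'\rangle\le s|e|,\qquad\langle e,u_1-v''\rangle\le-2sr.$$

Take $v_1:=(1-\vartheta)v'+\vartheta v''$ with $\vartheta:=|e|/(|e|+2r)$. Then $\langle e,u_1-v_1\rangle\le0$ and $|u_1-v_1|\le s+2\lambda\vartheta$, which proves (5.1).

*Part 2.* Write $u=\chi_xu_0+(1-\chi_x)u_1$ with $u_0\in\lambda\mathbb B$ and $u_1\in D(x)$. If $\chi_x\le\chi_y$, set

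$$v:=\chi_xu_0+(\chi_y-\chi_x)u_1+(1-\chi_y)v_1.$$

If $\chi_x>\chi_y$, set

$$v:=\chi_yu_0+(\chi_x-\chi_y)\big(u_0-\langle u_0,b\rangle^+b\big)+(1-\chi_x)v_1.$$

The coefficient of $v_1$ is nonzero only when Part 1 applies, and $v\in\Phi_K(y)$ in both cases. In the second case, convexity of $d$ gives $\langle e,b\rangle\le d(x)-d(y)<0$. Hence $\langle e,u-v\rangle\le0$ in both cases. Finally, $|\chi_x-\chi_y|\le|e|/r$ yields $|u-v|\le3\lambda|e|/r$, and always $|u-v|\le2\lambda$. □

The second lemma bounds the information contained in the samples. Fix disjoint intervals $J_1,\dots,J_B\subset T$ with union $J$, an integer $m\ge2$, and $a\in(0,1/2]$. Suppose that to each step function $\xi\colon T\to\{0,1\}^m$ there corresponds a convex-valued mapping $F_\xi$ satisfying (A1), (A2), and

$$H_{F_\xi}(t,x,p)=H_0(t,x,p)+\mathbf 1_J(t)\sum_{l=1}^m\xi_l(t)\psi_l(p).\tag{5.2}$$

Here $H_0$ and the Lipschitzian functions $\psi_l$ do not depend on $\xi$.

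For $i\in\{1,\dots,m\}^B$, define the convex-valued mapping $F^i$ by replacing $\xi_l(t)$ in (5.2) with

$$\pi_l(t):=\tfrac12+a\mathbf 1_{\{l=i_b\}},\qquad t\in J_b.$$

At each time, $F^i$ is a convex combination of the mappings $F_\xi$ with weights independent of $x$. It therefore satisfies (A1) and (A2).

**Lemma 5.2. (Recovery of Hidden Indices)** *Let $0<\varepsilon\le1$, and let a method with $N$ samples solve some task with probability at least $3/4$ for each $F_\xi$. Suppose that a possibly randomized rule converts outputs into guesses $\hat\imath$ with the following property: whenever the output solves the task for $F_\xi$ and $d_{\mathcal C}(\mathcal S(F_\xi),\mathcal S(F^i))\le\varepsilon$, the expected number of indices $b$ with $\hat\imath_b=i_b$ is at least $0.9B$. Then*

$$N\ge\frac{B\log m}{80a^2}.$$

**Proof.** Choose $i$ uniformly at random. Divide each $J_b$ into equal cells. Given $i$, let $\xi$ be constant on each cell, with all bits independent and having means $\pi_l$.

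By (5.2), $\Gamma_{F_\xi}-\Gamma_{F^i}=\mathbf 1_J\sum_l(\xi_l-\pi_l)\psi_l$. Integration by parts bounds $\Delta_\varepsilon(F_\xi,F^i)$ by a fixed multiple of

$$\sum_l\max_{t\in T}\Big|\int_0^t\mathbf 1_J(\xi_l-\pi_l)\,ds\Big|.$$

This tends to zero in probability as the cells are refined. By Theorem 3.2, we can fix the cells so that $d_{\mathcal C}(\mathcal S(F_\xi),\mathcal S(F^i))\le\varepsilon$ with probability at least $0.99$. Consequently,

$$\frac1B\sum_b\mathbb P(\hat\imath_b=i_b)\ge0.74\cdot0.9>0.65.\tag{5.3}$$

Regard $\mathbb P$ as the joint law of $i$, the random seeds, and the answers. Let $\mathbb P_b$ be the corresponding law when all bits on $J_b$ are fair. Then $\mathbb P_b(\hat\imath_b=i_b)=1/m$.

Let $N_b$ be the number of distinct cells of $J_b$ that are inspected. Each new such cell contains one biased bit, whose relative entropy with respect to a fair bit is at most $4a^2$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P\|\mathbb P_b)\le4a^2\mathbb EN_b$.

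Apply the entropy inequality $\mathbb EU\le\mathrm{KL}(\mathbb P\|\mathbb P_b)+\log\mathbb E_be^U$ (see [5, Chapter 4]) to $U=(\log m)\mathbf 1_{\{\hat\imath_b=i_b\}}$. It yields

$$\mathbb P(\hat\imath_b=i_b)\le\frac{4a^2\mathbb EN_b+\log(2-1/m)}{\log m}\le\frac{4a^2\mathbb EN_b}{\log m}+0.6.$$

Average over $b$, use $\sum_bN_b\le N$, and compare with (5.3). □

**Theorem 5.3. (Sharp Sample Complexity)** *There are $c,C>0$, depending only on $M$ and $L$, such that for all $n\ge2$, all $f$ as in Section 2, and $0<\varepsilon\le1/4000$,*

$$c\,\frac{nf(\varepsilon)}{\varepsilon^3}\le N(\varepsilon)\le C\,\frac{nf(\varepsilon)}{\varepsilon^3}.$$

*The lower bound already holds for convex-valued mappings that are continuous in $x$ and satisfy* (A2) *with $L=0$.*

**Proof.** The upper bound follows from Theorem 4.1, because (4.1) implies $k\delta^2\ge C$. For the lower bound, put

$$\beta:=160\varepsilon,\qquad a:=10\beta,\qquad r:=\beta/4,\qquad\lambda:=f(\beta)/(12M).$$

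Then $\lambda\le1$. Since $f(\beta)\min\{1,s/\beta\}\le f(s)$, Lemma 5.1 shows that each $\Phi_K$ is continuous and satisfies (A1) and (A2) with $L=0$.

*Step 1: velocity sets with a hidden direction.* Write $\mathbb R^n=\mathbb R\times\mathbb R^{n-1}$, and call the two components *vertical* and *horizontal*. Choose a maximal family of unit vectors $u_1,\dots,u_m\in\mathbb R^{n-1}$ with mutual angles at least $60^\circ$. The caps $\{\langle\cdot,u_l\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $e^{-(n-1)/8}$ [3, Lemma 2.2]. Hence $m\ge2$ and $\log m\ge n/16$.

The functions $\psi_l(w):=(\langle w,u_l\rangle-0.9|w|)^+$ are positive on disjoint cones. For $\xi\in\{0,1\}^m$, the set

$$Q_\xi:=\operatorname{co}\big(0.9\mathbb B\cup\{u_l\mid\xi_l=1\}\big)$$

therefore has support function $0.9|w|+\sum_l\xi_l\psi_l(w)$.

Let $Q$ be the Minkowski average of the sets $Q_\xi$ with fair bits. Let $Q^l$ be their average when bit $l$ has mean $1/2+a$. The support functions satisfy

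$$h_{Q^l}=h_Q+a\psi_l,\qquad h_Q(u_l)=0.95.\tag{5.4}$$

Averaging the points $u_l$ and $0.9u_l$ shows that $0.95u_l\in Q$ and $(0.95+\beta)u_l\in Q^l$.

We shall construct a family of the form (5.2) with $B\ge\lambda/(24\beta)$ and

$$d_{\mathcal C}\big(\mathcal S(F^i),\mathcal S(F^{i'})\big)\ge\frac\beta{4B}\,\#\{b\mid i_b\ne i_b'\}.\tag{5.5}$$

If $\lambda<12\beta$, take $B=1$, $J_1=T$, and $F_\xi=\{0\}\times Q_{\xi(t)}$. Then (5.5) follows from (5.4) by comparing endpoints. In Steps 2–4 we assume $\lambda\ge12\beta$.

*Step 2: the inclusion.* Put $B:=\lfloor\lambda/(12\beta)\rfloor$ and $\ell:=1/(4B)$, so that $\lambda\ell\ge3\beta$. By translation, assume $x_0=(\beta,0)$. Define

$$K_s:=\{0\}\times(\beta\mathbb B+sQ),\qquad0\le s\le\ell.$$

Divide $T$ into $B$ cycles, each consisting of four phases of length $\ell$. On these phases let $F_\xi(t,x)$ be, respectively,

$$\Phi_{K_0}(x),\qquad\{0\}\times Q_{\xi(t)},\qquad\Phi_{K_\ell}(x),\qquad\{0\}\times2\mathbb B.$$

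This family satisfies (A1), (A2), and (5.2), with $J_b$ the second phase of cycle $b$. On $J_b$ we have $F^i=\{0\}\times Q^{i_b}$.

For an arc $y$, let $\mu_y(t)$ be the distance from $y(t)$ to, respectively,

$$K_0,\qquad K_s,\qquad K_\ell,\qquad\{0\}\times\mathbb R^{n-1},$$

where $s$ is the time elapsed in the second phase.

*Step 3: a trajectory that gains in every cycle.* We construct $x\in\mathcal S(F^i)$. Suppose that it begins cycle $b$ at $(\mu,0)$, and write $u:=u_{i_b}$.

1. It moves horizontally to $(\mu,\beta u)$. It then follows the quarter circle centered at $(0,\beta u)$ to $(0,(\beta+\mu)u)$.
2. It moves with velocity $(0,(0.95+\beta)u)$. Its projection onto $K_s$ is $(0,(\beta+0.95s)u)$, so $\mu_x$ increases at rate $\beta$.
3. It follows the quarter circle centered at $(0,(\beta+0.95\ell)u)$ to $(\mu+\beta\ell,(\beta+0.95\ell)u)$.
4. It returns horizontally to $(\mu+\beta\ell,0)$.

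Throughout, $\beta\le\mu_x\le5\beta/4$. The paths in phases 1 and 3 keep a constant distance from the relevant convex set and have length less than $3\beta\le\lambda\ell$. They are therefore admissible. Phase 4 is admissible because $\beta+0.95\ell\le2\ell$. At the end, $\mu_x(1)=\beta+B\beta\ell$.

*Step 4: nearby trajectories for other indices.* Let $y\in\mathcal S(F^{i'})$ and $\eta:=\|x-y\|$. The right-hand side of (5.5) is at most $\beta/4$, so we may assume $\eta\le\beta/2$. Then $|\mu_y-\mu_x|\le\eta$ and $\mu_y\ge2r$.

It follows that $\mu_y$ is nonincreasing in phases 1 and 3. It is constant in phase 4. It is continuous at the start and end of phase 2, and it cannot jump upward at the start of phase 4. At the end of phase 4, the horizontal component of $y$ has norm at most $\eta\le\beta$. The distance to $K_0$ then equals the distance to the horizontal hyperplane, so there is no jump between cycles.

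In phase 2, let $w$ be the horizontal component of the unit vector $(y-\Pi_{K_s}y)/\mu_y$. Differentiating the identity $\mu_y=\max_{|p|\le1}\{\langle p,y\rangle-h_{K_s}(p)\}$ gives, a.e.,

$$\dot\mu_y\le h_{Q^{i_b'}}(w)-h_Q(w)=a\psi_{i_b'}(w)\le\beta.$$

The mapping $I-\Pi_{K_s}$ is nonexpansive, and $x-\Pi_{K_s}x=(0,\mu_xu_{i_b})$. Since $\eta\le\mu_x/2$, the angle between $w$ and $u_{i_b}$ is at most $30^\circ$. If $i_b'\ne i_b$, the angle between $w$ and $u_{i_b'}$ is therefore at least $30^\circ$, and $\psi_{i_b'}(w)=0$.

Thus $\mu_y$ gains at most $\beta\ell$ in each cycle and gains nothing when $i_b'\ne i_b$. Hence

$$\eta\ge\mu_x(1)-\mu_y(1)\ge\beta\ell\,\#\{b\mid i_b\ne i_b'\},$$

which proves (5.5).

*Step 5: conclusion.* Given an output set, choose $\hat\imath$ for which $\mathcal S(F^{\hat\imath})$ is closest to it. If the output is within $\varepsilon$ of $\mathcal S(F_\xi)$ and the latter is within $\varepsilon$ of $\mathcal S(F^i)$, then $d_{\mathcal C}(\mathcal S(F^{\hat\imath}),\mathcal S(F^i))\le4\varepsilon$. By (5.5), at most $16\varepsilon B/\beta=B/10$ indices are wrong. Lemma 5.2 now gives

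$$N(\varepsilon)\ge\frac{B\log m}{80a^2}\ge c\,\frac{nf(\beta)}{\beta^3}\ge c'\,\frac{nf(\varepsilon)}{\varepsilon^3}.\qquad\square$$

The next theorem shows that the same dependence on $\varepsilon$ arises for a single optimization problem. Call an arc $z$ an *$\varepsilon$-solution* to the Mayer problem

$$\text{maximize }\ |x(1)|\ \text{ over }\ x\in\mathcal S(F)\tag{5.6}$$

if it is uniformly within $\varepsilon$ of an $\varepsilon$-optimal element of $\mathcal S(F)$.

**Theorem 5.4. (Complexity of Finding a Nearly Optimal Trajectory)** *Let $n=2$, $x_0=0$, and $0<\varepsilon\le1/4000$. The least number of samples needed to find an $\varepsilon$-solution to* (5.6) *with probability at least $3/4$, for each $F$ satisfying* (A1) *and* (A2), *lies between $cf(\varepsilon)/\varepsilon^3$ and $Cf(\varepsilon)/\varepsilon^3$.*

**Proof.** For the upper bound, apply Theorem 4.1 with $\delta=\varepsilon/2$ and maximize $|z(1)|$ over the compact set $\mathcal E_k$.

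For the lower bound, put

$$a=\beta:=2000\varepsilon,\qquad r:=\beta/100,\qquad\lambda:=f(\beta)/(300M),\qquad\omega:=\lambda/\beta.$$

Divide $T$ into $B:=1+\lfloor\omega/(100\pi)\rfloor$ equal intervals $J_b$. With $m=2$ and $e_1=(1,0)$, define

$$F_\xi(t,x):=\Phi_{\{0\}}(x)+\big(\xi_1(t)-\xi_2(t)\big)e_1.$$

These mappings satisfy (A1), (A2), and (5.2). We have $F^i=\Phi_{\{0\}}+\beta\zeta(t)e_1$, where $\zeta=1$ on $J_b$ if $i_b=1$, and $\zeta=-1$ otherwise.

Construct a trajectory of $F^i$ as follows. On the ray $\mathbb R_+\zeta e_1$, use the drift alone. After a change of sign, add a rotation with angular speed $\omega$ until the new ray, which includes the origin, is reached. This is admissible because $|x|\le\beta$. The drift also turns $x$ toward the new ray, so each turn takes time at most $\pi/\omega$ and ends within its interval $J_b$. Thus the optimal value for $F^i$ is at least

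$$\beta-2\beta(B-1)\pi/\omega\ge49\beta/50.$$

Suppose that $z$ is an $\varepsilon$-solution for $F_\xi$ and $d_{\mathcal C}(\mathcal S(F_\xi),\mathcal S(F^i))\le\varepsilon$. Then some $x\in\mathcal S(F^i)$ satisfies $\|x-z\|\le2\varepsilon$ and $|x(1)|\ge49\beta/50-3\varepsilon$.

Let $E:=\{t\mid\zeta(t)\langle x(t),e_1\rangle\le2\varepsilon\}$. The derivative of $\max\{|x|,\beta/50\}$ is a.e. at most $\beta$, and it is at most $100\varepsilon$ on $E$. Hence

$$\frac{49\beta}{50}-3\varepsilon\le\frac\beta{50}+\beta(1-\operatorname{mes}E)+100\varepsilon,$$

which gives $\operatorname{mes}E\le1/10$. Outside $E$, the sign of $\langle z(t),e_1\rangle$ equals $\zeta(t)$. Guess $i_b$ from this sign at a uniformly random point of $J_b$. Lemma 5.2 yields $N\ge cB/\beta^2\ge c'f(\varepsilon)/\varepsilon^3$. □

**Remark 5.5. (Scope of the Lower Bounds)** Composition with an orthogonal projection embeds the examples of Theorem 5.3, for every $n$, into any infinite-dimensional Hilbert space. In that setting, which is the one of [8], no sampling method has a convergence rate depending only on $M$, $L$, and $f$. Our lower bounds concern trajectories. We do not claim them for the computation of the optimal value alone.

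## 6 Discrete Approximations of the Bolza Problem and Strong Convergence

In this section $f(0)=0$, so $F$ is MOSL. Consider the *generalized Bolza problem*

$$\text{minimize }\ J[x]:=\varphi\big(x(1)\big)+\int_0^1g\big(t,x(t),\dot x(t)\big)\,dt$$

over solutions to the original inclusion (1.1) with $x(1)\in\Omega$, where $\Omega\subset\mathbb R^n$ is nonempty and closed. Its discrete counterpart on $\mathcal E_k$ has the cost

$$J_k[z]:=\varphi\big(z(1)\big)+h\sum_{j=0}^{k-1}g(\tau_j,z_j,v_j).$$

We impose the following assumption, whose constants are normalized by scaling the cost.

**(A3)** The function $\varphi$ is $1$-Lipschitzian. The integrand $g$ is Borel measurable, $|g|\le1$, and $|g(t,x,u)-g(t,y,v)|\le|x-y|+|u-v|$.

Let $V(\eta)$ and $V_k(\eta)$ be the infima of $J$ and $J_k$ with the endpoint set $\Omega+\eta\mathbb B$, where $\inf\emptyset=\infty$. The next result is a quantitative counterpart of [8, Theorem 5.3], with an explicit perturbation of the endpoint constraint.

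**Theorem 6.1. (Error Estimates for the Bolza Problem)** *Assume* (A1)–(A3) *and $f(0)=0$. Let $\delta\in(0,1]$ and $k\ge Cnf(\delta)/\delta^3$. With probability at least $1-\exp(-ck\delta^2)$, the following hold.*

(i) *For each solution $x$ to* (1.1) *there is $z\in\mathcal E_k$, and for each $z\in\mathcal E_k$ there is a solution $x$ to* (1.1), *such that*

$$\|x-z\|\le\delta,\qquad|J[x]-J_k[z]|\le Cf(\delta).$$

(ii) *We have*

$$V(2\delta)-Cf(\delta)\le V_k(\delta)\le V(0)+Cf(\delta).$$

*In particular, without endpoint constraints the optimal values differ by at most $Cf(\delta)$.*

**Proof.** Let $\kappa:=\gamma\delta/f(\delta)$, where $\gamma\in(0,1]$ will be chosen below, and define on $T\times\mathbb R^{n+1}$

$$\widehat F(t,x,s):=\big\{\big(v,\kappa g(t,x,v)\big)\ \big|\ v\in F(t,x)\big\}.$$

This mapping satisfies (A1) with the bound $3M$. Take two points of $\mathbb R^{n+1}$ at distance $r$, and match their velocities by (A2) for $F$. Since $\kappa\le1$, the extended velocities differ by at most $\hat f(r):=2f(r)+r$. Concavity gives $\kappa f(r)\le\gamma(\delta+r)$. Hence the corresponding inner product is at most

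$$Lr^2+\kappa r\big(r+f(r)\big)\le(L+3)r^2+\gamma^2\delta^2.$$

Thus $\widehat F$ satisfies (A2$_\sigma$) with the constant $L+3$, the modulus $\hat f$, and $\sigma=\gamma^2\delta^2$. Also, $\hat f(\delta)\le3f(\delta)$.

Choose $\gamma$, depending only on $M$ and $L$, so small that Theorem 4.1 applies to $\widehat F$ with accuracy $\delta/2$ and initial point $(x_0,0)$.

By [8, Theorem 4.1], the ordinary trajectories of an almost continuous MOSL inclusion, extended by the integral of a bounded almost continuous integrand, are uniformly dense in its relaxed trajectories. The required almost continuity holds here by the Scorza-Dragoni theorem. Therefore each ordinary trajectory of $\widehat F$ is within $\delta$ of one of its Euler polygons, and conversely.

At $t=1$, the last coordinates of these arcs are $\kappa$ times the continuous and discrete running costs. Those costs thus differ by at most $\delta/\kappa=f(\delta)/\gamma$. The terminal costs differ by at most $\delta\le f(\delta)$. This proves (i), and (ii) follows by taking infima. □

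Finally, one sequence of samples serves for the strong approximation of all trajectories, whereas the partitions in [8, Theorem 4.3] depend on the trajectory.

**Theorem 6.2. (Simultaneous Strong Approximation)** *Assume* (A1), (A2), *and $f(0)=0$. Almost surely, for every solution $x$ to* (1.1) *there are $z^k\in\mathcal E_k$ such that $z^k\to x$ in $W^{1,p}(T;\mathbb R^n)$ for all $p\in[1,\infty)$.*

**Proof.** The velocities are bounded, so it suffices to consider $p=1$. The solution set is separable in $W^{1,1}$, and the distance to $\mathcal E_k$ is $1$-Lipschitzian. It is therefore enough to prove almost sure convergence for one fixed solution $x$.

Choose a Borel representative of $\dot x$ bounded by $M$. Apply Theorem 6.1 with

$$\varphi=0,\qquad g(t,y,v)=\min\{1,|v-\dot x(t)|\},\qquad\delta=k^{-1/4}.$$

Since $J[x]=0$, the Borel–Cantelli lemma almost surely provides polygons $z^k$ whose velocities satisfy $h\sum_j|v_j-\dot x(\tau_j)|\to0$.

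Given $\eta>0$, choose a continuous function $w$ with $\|\dot x-w\|_{L^1}<\eta$. By Hoeffding's inequality and the Borel–Cantelli lemma,

$$h\sum_j|\dot x(\tau_j)-w(\tau_j)|\to\|\dot x-w\|_{L^1}\quad\text{almost surely}.$$

The uniform continuity of $w$ and the triangle inequality now give $\limsup_k\|\dot z^k-\dot x\|_{L^1}\le2\eta$. Letting $\eta\downarrow0$ along a sequence completes the proof. □
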